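# Exact Oracle Thresholds and Stretched-Exponential Regret for Constrained Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret in constrained contextual bandits is defined against the oracle, the optimal algorithm with known statistics. Analyses usually replace the oracle by a relaxation, which cannot detect regret below a constant. We ask what the oracle actually does, and how closely a learner can imitate it. For unit-cost systems, we show that the budget withheld from an intermediate context $j$, with $n$ rounds to come, is $\lfloor\theta_jn+\gamma_j+o(1)\rfloor$. The slope $\theta_j$ is explicit and independent of the rewards. The error is $O(n^{-1/2})$ for every context distribution and $O(1/n)$ for almost every one. We then consider an agent that knows the expected rewards and which context is marginal, but not the context distribution. We give an algorithm whose total regret over $T$ rounds is at most $\exp(-T^{1/5-o(1)})$ for almost every distribution, and we prove that the exponent $1/5$ cannot be improved.

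## 1 Introduction

In a constrained contextual bandit, an agent observes one random context in each of $T$ rounds and can afford to act in only $B$ of them. Wu, Srikant, Liu and Jiang [1] studied this problem for $J$ discrete contexts. They identified the oracle for $J=2$, regarded an exact characterization as intractable for $J>2$, and approximated it by Adaptive Linear Programming (ALP). ALP uses the expected rewards only through their order, yet has $O(1)$ regret away from certain boundary budgets. They obtained the same order of regret when the context distribution must be learned.

Later work has made such guarantees much more general. Arlotto and Gurvich [2] and Vera and Banerjee [3] obtain constant regret at all budgets. Vera, Banerjee and Gurvich [4] obtain logarithmic regret with unknown rewards. In a two-class continuous-time model, Banerjee, Erera and Toriello [5] show that a whole interval of slopes gives asymptotically optimal linear thresholds. Constant bounds are also known for disappearing types [6] and for multi-resource problems with unknown arrival probabilities [7, 8]. These results compare with a fluid or hindsight relaxation, which the oracle itself generally fails to match. They therefore neither single out the oracle's rule nor say whether learning has to cost a constant.

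In this paper, we work with the oracle directly. Its recursion and threshold form are classical [9, 10]. Our first result locates each threshold to within a vanishing fraction of one unit of budget. For almost every context distribution, the oracle coincides with a fixed likelihood-ratio test in all but $T^{o(1)}$ rounds. The reward values affect only the level of the test. Thus the oracle shares ALP's reliance on order alone, up to a bounded shift of its thresholds. Rounding laws in a similar spirit are known for rank-based secretary problems [11].

Our second result uses this precision to determine the cost of not knowing the context distribution. Once the marginal context is known, the total regret tends to zero, and its optimal typical order is $\exp(-T^{1/5+o(1)})$. The exponent comes from how closely a line of irrational slope passes to lattice points. To our knowledge, the best previous bound in this setting is $O(1)$.

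The main tool is an exact nonlinear renewal equation for the oracle's marginal values. We derive it by Wiener–Hopf factorization, in the manner of Kemperman's work on oscillating random walks [12]. We estimate its kernels by adapting the Banach algebra method of Chover, Ney and Wainger [13]. Section 3 characterizes the oracle and Section 4 treats learning. Complete proofs are in the appendices.

## 2 System Model

We use the unit-cost model of [1]. Contexts $X_t\in\{1,\dots,J\}$, $J\ge3$, are i.i.d. with probabilities $\pi_j>0$. Let $q_j=\pi_1+\dots+\pi_j$ and $q_0=0$. After seeing $X_t$, the agent either *skips* it or *serves* it with one of $K$ actions. Serving costs one unit and yields a reward in $[0,1]$. At most $B$ units may be spent in $T$ rounds.

Let $u_j$ be the highest expected reward under context $j$, with $u_1>\dots>u_J$. Let $b_\tau$ be the remaining budget when $\tau$ rounds remain, and let $V_\tau(b)$ be the oracle's expected reward with time $\tau$ and budget $b$. An algorithm $\Gamma$ with expected total reward $U_\Gamma(T,B)$ has regret
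$$R_\Gamma(T,B)=V_T(B)-U_\Gamma(T,B).$$

We use one result of [1], established in the proof of its Theorem 1. If $q_{j-1}+\delta\le B/T\le q_j-\delta$ with $\delta>0$, then
$$V_T(B)\ge T\,\mathbb E(u_X-u_j)^++Bu_j-(1-e^{-2\delta^2})^{-1}.\tag{1}$$

Positive constants $c,C$ may change from line to line. They may depend on the instance, but not on time.

## 3 Characterization of the Oracle

### 3.1 Marginal Values and Thresholds

For $1\le b\le n$, let $D_n(b)=V_n(b)-V_n(b-1)$. Extend this to all integers $b$ and $n\ge0$ by setting $D_n(b)=u_1$ for $b\le0$ and $D_n(b)=u_J$ for $b>n$. Define
$$y_j(n)=\#\{1\le b\le n: D_n(b)>u_j\}.$$
We say the agent is in *state* $(n,b)$ if it has budget $b$ and $n$ rounds follow the current one. In this state the oracle serves context $j$ exactly when $b>y_j(n)$.

The next lemma collects elementary facts. Its first part is the recursion of [9].

**Lemma 1.**

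1. $D_n(b)\in[u_J,u_1]$ is nonincreasing in $b$, and $D_{n+1}(b)=\mathbb E\,\mathrm{med}\{D_n(b),u_X,D_n(b-1)\}$.
2. For every $j$, $\;-\mathbb P\{\mathrm{Bin}(n,q_j)<b\}\le D_n(b)-u_j\le\mathbb P\{\mathrm{Bin}(n,q_{j-1})\ge b\}$.
3. For $1\le b\le n$, both $u_1-D_n(b)$ and $D_n(b)-u_J$ are at least $\min\{\pi_1,\pi_J\}^n(u_1-u_J)$.
4. As a function of $\boldsymbol q=(q_1,\dots,q_{J-1})$, $D_n(b)$ is coordinatewise nondecreasing and $n$-Lipschitz in the maximum norm.
5. Regret is the expected sum of nonnegative per-round losses. In a state with $1\le b\le n$, serving context $i$ with its best action loses $(D_n(b)-u_i)^+$, and skipping it loses $(u_i-D_n(b))^+$. Serving with the best action when $b>n$, and skipping when $b=0$, lose nothing.

In particular, $y_1(n)=0$ and $y_J(n)=n$. For $J=2$ this is the Procrastinate-for-the-Better rule of [1]. It remains to determine the intermediate thresholds.

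### 3.2 The Oracle as a Likelihood-Ratio Test

For $2\le j\le J-1$, define
$$\theta_j=\frac{\log\frac{1-q_{j-1}}{1-q_j}}{\log\frac{q_j(1-q_{j-1})}{q_{j-1}(1-q_j)}},\qquad I_j=\mathrm{kl}(\theta_j,q_{j-1})=\mathrm{kl}(\theta_j,q_j),$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. Then $q_{j-1}<\theta_j<q_j$, and $I_j$ is the Chernoff information between the two Bernoulli laws. Implicit differentiation of the last equality shows that $\theta_j$ has positive partial derivatives in $q_{j-1}$ and $q_j$.

Call $\theta$ *Diophantine* if $\inf_{k\ge1}k^{1+\eta}\,\mathrm{dist}(k\theta,\mathbb Z)>0$ for every $\eta>0$. Almost every real number is Diophantine, so $\theta_j$ is Diophantine for almost every $\boldsymbol\pi$. For such $\theta$, the discrepancy bound and Koksma's inequality [14, Ch. 2] give
$$\Big|\sum_{i=1}^k m(t+i\theta)-k\int_0^1m\Big|\le C_\eta k^\eta\,\mathrm{Var}(m)\tag{2}$$
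for all $\eta>0$, $t\in\mathbb R$, $k\ge1$ and 1-periodic $m$. Here $\mathrm{Var}$ is the total variation over one period.

**Theorem 1.** *Fix $2\le j\le J-1$. Let $\epsilon=1$ if $\theta_j$ is rational or Diophantine, and $\epsilon=1/2$ otherwise. There are $\gamma_j\in\mathbb R$ and $c,C>0$ such that, whenever $1\le b\le n$ and $\xi=b-\theta_jn-\gamma_j$ satisfies $|\xi|\ge Cn^{-\epsilon}$,*
$$\mathrm{sign}(\xi)\,\big(u_j-D_n(b)\big)\ge c\,n^{-3/2}e^{-I_jn}\min\{|\xi|,1\}.\tag{3}$$
*Consequently,*
$$y_j(n)=\big\lfloor\theta_jn+\gamma_j+O(n^{-\epsilon})\big\rfloor.$$

The condition $b>\theta_jn+\gamma_j$ says that the ratio
$$\frac{\mathbb P\{\mathrm{Bin}(n,q_j)=b\}}{\mathbb P\{\mathrm{Bin}(n,q_{j-1})=b\}}$$
exceeds a fixed level. The oracle thus tests whether its budget looks more like the future demand of contexts $1,\dots,j$ or like that of contexts $1,\dots,j-1$.

For Diophantine $\theta_j$, the test and the oracle can differ only when $\theta_jn+\gamma_j$ is within $C/n$ of an integer. Applying (2) on dyadic blocks shows that this happens for at most $T^{o(1)}$ values of $n\le T$.

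***Sketch of Proof:*** The positive part of $D_n-u_j$ spreads like a Bernoulli$(q_{j-1})$ random walk, the negative part spreads like a Bernoulli$(q_j)$ walk, and the two cancel where they meet. We factorize both walks along the direction $\theta_j$. In the resulting equation, a positive value influences only points below it and a negative value only points above it. Hence the highest positive points receive no nonlinear reinforcement. Their sign is controlled by a forcing term, which turns out to be a difference of two exponentials with a single zero $\gamma_j$. See Appendix B.

## 4 Vanishing Regret with Unknown Context Distribution

We now let $\boldsymbol\pi$ be unknown and the expected rewards known, as in the analysis of Empirical ALP in [1]. Fix $\rho\in(0,1)$, let $B=\lfloor\rho T\rfloor$, and fix $2\le j\le J-1$. The agent knows that $\boldsymbol\pi$ lies in
$$\Pi_j=\{\boldsymbol\pi: q_{j-1}<\rho<q_j\},$$
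that is, it knows that $j$ is the marginal context.

Some information of this kind is necessary for vanishing regret. By Lemma 1, $D_{T-1}(B)$ tends to $u_1$ if $\rho<q_1$ and to $u_J$ if $\rho>q_{J-1}$. An intermediate context in round one therefore costs a constant on one of any two such instances. Alternatively, $j$ can be estimated from $\lceil T^{1/5}\rceil$ contexts sampled in advance. By Hoeffding's inequality, this adds at most $CTe^{-cT^{1/5}}$ to the regret.

### 4.1 Empirical Dynamic Programming

The Empirical Dynamic Programming (EDP) algorithm has two stages. The first is an empirical version of the midpoint rule of [2].

**EDP Algorithm:** Let $L=\lceil T^{1/5}/\log T\rceil$.

- While $\tau>L$, let $\hat s_t$ be the empirical estimate of $(q_{j-1}+q_j)/2$ from $X_1,\dots,X_t$. If $b_\tau>0$, serve when $X_t<j$, when $b_\tau\ge\tau$, or when $X_t=j$ and $b_\tau/\tau\ge\hat s_t$. Otherwise skip.
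- In the last $L$ rounds, follow the oracle for the empirical distribution of the first $T-L$ contexts.

The dynamic program takes $O(JL^2)$ arithmetic operations.

### 4.2 Regret of EDP

**Theorem 2.** *The regret of EDP satisfies:*

1. *For every $\boldsymbol\pi\in\Pi_j$, $R_{\rm EDP}(T,B)=O(T^{-1/10})$.*
2. *For almost every $\boldsymbol\pi\in\Pi_j$, $R_{\rm EDP}(T,B)\le C\exp(-cT^{1/5}/\log T)$.*

***Sketch of Proof:*** The first stage loses $O(e^{-cL})$. The thresholds for the last $L$ rounds have $O(L^2)$ jumps along a monotone line of distributions. They are therefore typically unchanged by estimation errors somewhat smaller than $L^{-2}$. Larger errors have probability about $e^{-cT/L^4}$, and the two terms balance near $L=T^{1/5}$. See Appendix C.

### 4.3 A Matching Lower Bound

An algorithm designed for one particular $\boldsymbol\pi$ has zero regret there, so a lower bound must allow an exceptional set.

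**Theorem 3.** *Consider any algorithm, which may depend on $T$, $\rho$, $j$ and the reward distributions. For every $\eta>0$, the Lebesgue measure of*
$$\{\boldsymbol\pi\in\Pi_j: R_\Gamma(T,B)\le\exp(-T^{1/5+\eta})\}$$
*tends to zero as $T\to\infty$. In particular, for almost every $\boldsymbol\pi\in\Pi_j$, the regret exceeds $\exp(-T^{1/5+\eta})$ for infinitely many $T$.*

***Sketch of Proof:*** Take two distributions at distance slightly more than $N^{-2}$. At times of order $N$, their threshold lines are slightly more than $1/N$ apart, and some lattice point lies between them. The $O(1/n)$ precision in Theorem 1 is just enough to conclude that their oracles disagree at that point. The agent fails to distinguish the distributions with probability about $e^{-CT/N^4}$, and then loses at least $e^{-CN}$. See Appendix D.

## 5 Conclusion

For almost every unit-cost system, the oracle is a likelihood-ratio test outside a very sparse set of rounds. This description determines the optimal exponent $1/5$ for learning the context distribution once the marginal context is known. The slopes $\theta_j$ are explicit, whereas the offsets $\gamma_j$ are given by convergent sums over the dynamic program, for which we have no closed form. Heterogeneous costs are not covered by our argument.

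# Appendices

## A Proof of Lemma 1: Marginal Values

For $b\ge1$, Bellman's equation reads
$$V_{n+1}(b)=V_n(b)+\mathbb E\big(u_X-V_n(b)+V_n(b-1)\big)^+.$$
It also holds at $b=0$ if the marginal value there is read as $u_1$. Subtract the equations at $b$ and $b-1$, and use $s+(u-s)^+-(u-t)^+=\mathrm{med}\{s,u,t\}$ for $s\le t$. At $b=n+1$, replacing the marginal value $0$ by $u_J$ does not change the median. For $b\le0$ and $b>n+1$ the recursion is immediate. It gives $D_n(b)\le D_{n+1}(b)\le D_n(b-1)$, so Part 1 follows by induction.

Put $d_n=D_n-u_j$. The median minus $u_j$ is at most $d_n(b-1)$ if $X<j$, and at most $d_n(b)^+$ otherwise. It is at least $-d_n(b-1)^-$ if $X\le j$, and at least $d_n(b)$ otherwise. Induction gives Part 2.

The median equals $D_n(b-1)$ when $X=1$ and $D_n(b)$ when $X=J$. Iterating gives Part 3.

The median is nondecreasing in each argument and 1-Lipschitz in the maximum norm. As a function of $X$ it is nonincreasing with values in $[0,1]$. Summation by parts and induction give Part 4, also when some $\pi_i$ vanish.

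Part 5 follows by telescoping $V_\tau(b_\tau)$ along the trajectory. ∎

## B Proof of Theorem 1: Thresholds of the Oracle

Write $\theta=\theta_j$, $I=I_j$, $q_-=q_{j-1}$, $q_+=q_j$, $\alpha=u_{j-1}-u_j$, $\beta=u_j-u_{j+1}$, and
$$\lambda=\log\frac{\theta(1-q_-)}{q_-(1-\theta)}>0,\qquad\mu=\log\frac{q_+(1-\theta)}{\theta(1-q_+)}>0.$$
We use the coordinate $x=b-\theta n$. A *site* is a pair $(n,x)$ with $n\ge0$ and $x\in\mathbb Z-n\theta$. With $p_n(x)=\mathbb P\{\mathrm{Bin}(n,\theta)=b\}$, we have
$$e^{In}\,\mathbb P\{\mathrm{Bin}(n,q_-)=b\}=p_n(x)e^{-\lambda x},\qquad e^{In}\,\mathbb P\{\mathrm{Bin}(n,q_+)=b\}=p_n(x)e^{\mu x}.\tag{4}$$

An *array* is a function on sites. Products of arrays are convolutions,
$$(F\tilde F)(n,x)=\sum_{k=0}^n\sum_yF(k,y)\tilde F(n-k,x-y),$$
and $1$ denotes the indicator of $(0,0)$. We write $\overline F=\sum_{n,x}F(n,x)\delta_x$ for the measure obtained by summing over time, and $*$ for convolution on $\mathbb R$.

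### B.1 Step 1: Arrays with Tails of Order $n^{-3/2}$

Define $e_n$ by $\sum_{n\ge0}e_nz^n=-\sqrt{1-z}$. For $n\ge1$, these numbers are positive and decreasing, and equal a constant times $n^{-3/2}+O(n^{-5/2})$. Moreover,
$$\sum_{k\ge0}e_k=0,\qquad\sum_{k=0}^ne_ke_{n-k}=0\quad(n\ge2).\tag{5}$$

For $\nu\in\mathbb R$, let $|F(n)|_\nu=\sum_xe^{\nu x}|F(n,x)|$. For a locally absolutely continuous function $\phi$, let $\|\phi\|_\nu=\int\big(|e^{\nu x}\phi|+|(e^{\nu x}\phi)'|\big)dx$. Note that
$$\sum_{x\in\mathbb Z+t}e^{\nu x}|\phi(x)|\le\|\phi\|_\nu\quad\text{for every }t.\tag{6}$$
Let $\mathcal B_\nu$ be the Banach space of arrays $F$, each paired with a function $F_\infty$ called its *profile*, under the norm
$$\|F\|=\|F_\infty\|_\nu+\sup_n\,(n+1)^{3/2+\epsilon}\,|F(n)-e_nF_\infty|_\nu.$$

**Lemma 2.** *If $F,\tilde F\in\mathcal B_\nu$, then $F\tilde F\in\mathcal B_\nu$ with profile $\overline F*\tilde F_\infty+\overline{\tilde F}*F_\infty$, and $\|F\tilde F\|\le C\|F\|\|\tilde F\|$. Hence $\exp F\in\mathcal B_\nu$, with profile $\overline{\exp F}*F_\infty$.*

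*Proof.* Multiplication by $e^{\nu x}$ respects products, so assume $\nu=0$ and $\|F\|=\|\tilde F\|=1$. The measures $\overline F$ and $\overline{\tilde F}$ have bounded total variation, so the proposed profile has bounded norm. It remains to bound the remainder for $n\ge2$.

Write $F=F^\circ+R$, where $F^\circ(n,x)=e_nF_\infty(x)$ and $R$ has profile zero. Split $\tilde F$ in the same way. By bilinearity there are three cases.

First, $|R\tilde R(n)|_0\le Cn^{-3/2-\epsilon}$.

Second, by (6), the remainder of $R\tilde F^\circ$ or $F^\circ\tilde R$ at time $n$ is at most
$$\sum_{k\ge0}\big|e_{n-k}\mathbf 1_{k\le n}-e_n\big|\,(k+1)^{-3/2-\epsilon}\le Cn^{-3/2-\epsilon}.$$
Here we split at $k=n/2$ and used $|e_{n-k}-e_n|\le Ckn^{-5/2}$ for $k\le n/2$.

Third, consider $F^\circ\tilde F^\circ$. For $x\in\mathbb Z-n\theta$, define the periodic function
$$m_x(t)=\sum_{y\in\mathbb Z-t}F_\infty(y)\tilde F_\infty(x-y).$$
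The product rule and (6) give $\sum_x\big(\sup|m_x|+\mathrm{Var}(m_x)\big)\le C$. Writing $m_k$ for $m_x(k\theta)$, $k\in\mathbb Z$, the remainder at $(n,x)$ is
$$\sum_{k=0}^ne_ke_{n-k}m_k-e_n\sum_{k\ge0}e_k(m_k+m_{n-k})=\sum_{k\ge0}a_km_k+\sum_{k\ge0}\tilde a_km_{n-k}.\tag{7}$$
Here $a_k=e_k(e_{n-k}\mathbf 1_{k\le n/2}-e_n)$, and $\tilde a_k$ is the same with $k<n/2$. We have $\sum_k(|a_k|+|\tilde a_k|)\le Cn^{-2}$, which settles the case $\epsilon=1/2$.

For $\epsilon=1$, note that by (5) the expression (7) is unchanged when a constant is subtracted from $m_x$. Subtract its integral if $\theta$ is Diophantine, and its mean over the orbit $\{k\theta\}$ if $\theta$ is rational. By (2) or periodicity, any $k$ consecutive terms $m_i$ then have a sum of modulus at most $Ck^{1/4}(\sup|m_x|+\mathrm{Var}(m_x))$.

The differences $|a_{k+1}-a_k|$ are $O((k+1)^{-3/2}n^{-5/2})$ before the cutoff, $O(n^{-3})$ at it, and $O(n^{-3/2}k^{-5/2})$ after it. Thus $\sum_k(k+1)^{1/4}|a_{k+1}-a_k|\le Cn^{-5/2}$, and likewise for $\tilde a_k$. Summation by parts in (7), followed by summation over $x$, gives the required bound.

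Finally, $F^k$ has profile $k\,\overline F^{*(k-1)}*F_\infty$, and the exponential series converges in norm. ∎

### B.2 Step 2: The Renewal Equation

Let $\chi$ be the projection of $\mathbb R$ onto $[-\beta,\alpha]$. Define
$$f_n(b)=\chi(D_n(b)-u_j),\qquad g(n,x)=e^{In}f_n(b).$$
Let $Y=\mathrm{med}\{D_n(b),u_X,D_n(b-1)\}-u_j$. The monotone map $\chi$ commutes with medians. So $\chi(Y)$ equals $f_n(b-1)$ if $X<j$, equals $f_n(b)$ if $X>j$, and equals $f_n^+(b)-f_n^-(b-1)$ if $X=j$. Therefore
$$f_{n+1}(b)=q_-f_n^+(b-1)+(1-q_-)f_n^+(b)-q_+f_n^-(b-1)-(1-q_+)f_n^-(b)+s_{n+1}(b),$$
where $s_{n+1}(b)=\chi(\mathbb EY)-\mathbb E\chi(Y)\in[-1,1]$.

Set $s_0=f_0$ and $S(n,x)=e^{In}s_n(b)$. Let $Q_-$ and $Q_+$ be the arrays supported at $n=1$ with values $p_1(x)e^{-\lambda x}$ and $p_1(x)e^{\mu x}$. By (4), the recursion becomes
$$(1-Q_-)g^+-(1-Q_+)g^-=S.\tag{8}$$

**The source.** By Jensen's inequality, $s_{n+1}(b)>0$ requires $D_n(b-1)-u_j>\alpha$, and $s_{n+1}(b)<0$ requires $D_n(b)-u_j<-\beta$. Lemma 1(2) and Hoeffding's inequality show that $S^+$ is supported on $b\le q_-n+C\sqrt n$, and $S^-$ on $b\ge q_+n-C\sqrt n$.

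Strict convexity of $\mathrm{kl}$ in its first argument allows us to choose
$$\frac I{\theta-q_-}<\lambda'<\lambda,\qquad\frac I{q_+-\theta}<\mu'<\mu.$$
Then $|S^+(n)|_{\lambda'}$ and $|S^-(n)|_{-\mu'}$ decay exponentially. Hence $S^+\in\mathcal B_{\lambda'}$ and $S^-\in\mathcal B_{-\mu'}$, both with profile zero.

**The factorization.** Put
$$\psi(x)=\min\{e^{-\lambda x},e^{\mu x}\},\qquad\psi_-(x)=e^{-\lambda x}-\psi(x),\qquad\psi_+(x)=e^{\mu x}-\psi(x).$$
For $n\ge1$, let $h(n,x)=p_n(x)\psi(x)/n$ and $h_\pm(n,x)=p_n(x)\psi_\pm(x)/n$. These arrays vanish at $n=0$. Define
$$G=\exp h,\qquad H_\pm=1-\exp(-h_\pm).$$
Since $-\log(1-Q_\pm)=h+h_\pm$, we have $G(1-Q_\pm)=1-H_\pm$. These kernels have finite support at each time, so we may multiply (8) by $G$. The result is
$$g=GS+H_-g^+-H_+g^-.\tag{9}$$

**Lemma 3.** *The arrays $H_\pm$ are nonnegative and vanish at $n=0$. Moreover, $H_-$ is supported on $x<0$ and $H_+$ on $x>0$.*

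*Proof.* The supports follow from those of $h_\pm$. Let $\Lambda(n,x)$ be the probability that a walk from $0$ with step law $p_1$ first becomes negative at time $n$, at position $x$. The Spitzer–Baxter identity [15, Ch. XVIII] states that $1-\Lambda=\exp(-F)$, where $F(n,x)=p_n(x)\mathbf 1_{x<0}/n$ for $n\ge1$.

Write $\Lambda_\nu(n,x)=e^{\nu x}\Lambda(n,x)$. Since $\psi_-=(e^{-\lambda x}-e^{\mu x})\mathbf 1_{x<0}$, we get $1-H_-=(1-\Lambda_{-\lambda})(1-\Lambda_\mu)^{-1}$. Thus
$$H_-=(\Lambda_{-\lambda}-\Lambda_\mu)\sum_{k\ge0}\Lambda_\mu^k\ge0.$$
The proof for $H_+$ uses the first positive position. ∎

**The profiles.** The local Edgeworth expansion [16, Ch. VII] gives
$$p_n(x)/n=c_0e_n+O\big((1+x^2)n^{-5/2}\big)$$
uniformly over sites with $n\ge1$, for some $c_0>0$. By Lemma 2:

- For $-\mu<\nu<\lambda$, we have $G\in\mathcal B_\nu$ with profile $c_0\overline G*\psi$.
- For $\nu>\lambda$, both $H_-$ and $(1-H_-)^{-1}$ lie in $\mathcal B_\nu$.
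- For $\nu<-\mu$, both $H_+$ and $(1-H_+)^{-1}$ lie in $\mathcal B_\nu$.

The profiles $H_{\pm,\infty}=c_0(\delta_0-\overline{H_\pm})*\psi_\pm$ are locally Lipschitz and vanish for $\pm x\le0$. They are nonnegative on $\mathbb Z+\theta\mathbb Z$. Indeed, each point of this set is a limit of positions of sites with $n\to\infty$, and $H_\pm\ge0$.

Applying Lemma 2 to $GS^+$ and $GS^-$ separately, we also obtain, uniformly for bounded $x$,
$$GS(n,x)=e_n(GS)_\infty(x)+O(n^{-3/2-\epsilon}),\qquad(GS)_\infty=c_0\,\psi*\overline{GS}.\tag{10}$$

### B.3 Step 3: Identification of the Offset

The preceding estimates give
$$GS^+(n,x)\le C(n+1)^{-3/2}e^{-\lambda'x},\qquad GS^-(n,x)\le C(n+1)^{-3/2}e^{\mu'x}.$$
Since $G\ge1+h$, we have $G(n,z)\ge c(n+1)^{-3/2}$ at the site with $z\in[0,1)$. Also, $S(0,b)$ equals $\alpha$ for $b\le0$ and $-\beta$ for $b\ge1$. Hence $GS^+\ge c(n+1)^{-3/2}$ for $x<1$, and $GS^-\ge c(n+1)^{-3/2}$ for $x\ge1$. It follows that, for some $M$ and all $n$,
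$$GS(n,x)\le-c(n+1)^{-3/2}\ \ (x\ge M),\qquad GS(n,x)\ge c(n+1)^{-3/2}\ \ (x\le-M).\tag{11}$$

The term $H_-g^+(n,x)$ involves only earlier sites with positions above $x$. Induction on $n$ in (9) therefore gives $g<0$ for $x\ge M$. In the same way, $g>0$ for $x\le-M$.

Next, (9) gives $g^+\le(GS)^++H_-g^+$, so $g^+\le(1-H_-)^{-1}(GS)^+$. The array $(GS)^+$ is supported on $x<M$ and bounded by $GS^+$. Thus $|g^+(n)|_\nu\le C(n+1)^{-3/2}$ for $\nu>\lambda$. Together with the symmetric bound for $g^-$, this yields
$$|g(n,x)|\le C(n+1)^{-3/2}\quad\text{uniformly for bounded }x.\tag{12}$$

Define the forcing term
$$\Phi=(GS)_\infty+H_{-,\infty}*\overline{g^+}-H_{+,\infty}*\overline{g^-}.$$

**Lemma 4.** *There are $A_-,A_+>0$ such that $\Phi(x)=A_-e^{-\lambda x}-A_+e^{\mu x}$.*

*Proof.* Let $\sigma_-=\overline{(1-H_-)g^+}$ and $\sigma_+=\overline{(1-H_+)g^-}$. These locally finite signed measures are supported on $(-\infty,M]$ and $[-M,\infty)$ respectively. By (9), $\sigma_--\sigma_+=\overline{GS}$.

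In particular, $\sigma_-$ agrees with $\overline{GS}$ below $-M$. Since $GS^+\in\mathcal B_{\lambda'}$ and $GS^-\in\mathcal B_{-\mu'}$, this shows that $\int e^{\lambda y}\,d|\sigma_-|<\infty$. Likewise $\int e^{-\mu y}\,d|\sigma_+|<\infty$. The following convolutions therefore converge absolutely:
$$\Phi/c_0=\psi*(\sigma_--\sigma_+)+\psi_-*\sigma_--\psi_+*\sigma_+=e^{-\lambda x}\!\int e^{\lambda y}\,d\sigma_--e^{\mu x}\!\int e^{-\mu y}\,d\sigma_+.$$
This is the stated form.

At an integer $x>M$, (10) and (11) give $(GS)_\infty(x)\le-c$. The second term of $\Phi$ vanishes there, and the subtracted term is nonnegative. So $\Phi(x)\le-c$ at all large integers, which forces $A_+>0$. Symmetrically, $A_->0$. ∎

We define
$$\gamma=\gamma_j=\frac{\log(A_-/A_+)}{\lambda+\mu}.$$
Then $\Phi(\gamma)=0$ and $\Phi'\le-c$ on $\mathbb R$. Enlarge $M$ so that $M\ge|\gamma|+2$.

### B.4 Step 4: Convergence and Its Rate

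Call a site $(k,y)$ *misplaced* if $(y-\gamma)g(k,y)\ge0$. Every misplaced site has $|y|<M$. Define
$$w_t=\sup\{(k+1)^{3/2}|g(k,y)|:\ k\ge t,\ (k,y)\text{ misplaced}\},$$
with $w_t=0$ if the set is empty, and
$$z_t=\sup\{y:\ g(k,y)>0\text{ for some }k\ge t\},\qquad E_n=n^{-\epsilon}+\frac1n\sum_{k\le n/2}\frac{w_k}{\sqrt{k+1}}.$$
By (12), $w_t$ is bounded. Hence $E_n=O(n^{-1/2})$.

Fix a site $(n,x)$ with $n\ge2$ and $\gamma\le x\le M$. In both convolutions with $g^\pm$ in (9), only sites $(k,y)$ with $|y|\le M$ contribute. For $k\le n/2$, we have
$$H_\pm(n-k,x-y)=e_{n-k}H_{\pm,\infty}(x-y)+O(n^{-3/2-\epsilon}),\qquad0\le e_{n-k}-e_n\le Ckn^{-5/2}.\tag{13}$$

Every site contributing to $H_-g^+(n,x)$ has $y>x\ge\gamma$, so it is misplaced. For $k\le n/2$ we use (13). For $k>n/2$ we use $g^+(k,y)\le Cn^{-3/2}w_{n/2}$ and $y\le z_{n/2}$. Since $H_{-,\infty}(x-y)\ge0$, we obtain
$$H_-g^+(n,x)\le e_n\big(H_{-,\infty}*\overline{g^+}\big)(x)+Cn^{-3/2}\Big[E_n+w_{n/2}\,\overline{H_-}\big([x-z_{n/2},0)\big)\Big].$$
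The interval is empty when $x\ge z_{n/2}$.

To bound $H_+g^-(n,x)$ from below, discard the terms with $k>n/2$ and apply (13) to the rest. The discarded sites contribute at most $Cn^{-1/2}(w_{n/2}+x-\gamma)$ to $(H_{+,\infty}*\overline{g^-})(x)$. Indeed, those with $y\le\gamma$ are misplaced, and those with $\gamma<y<x$ satisfy (12) and $H_{+,\infty}(x-y)\le C(x-\gamma)$. Thus
$$H_+g^-(n,x)\ge e_n\big(H_{+,\infty}*\overline{g^-}\big)(x)-Cn^{-3/2}\Big[n^{-\epsilon}+n^{-1/2}(w_{n/2}+x-\gamma)\Big].$$

Substitute these bounds and (10) into (9), and use $\Phi(x)\le-c(x-\gamma)$. For large $n$, this gives
$$n^{3/2}g(n,x)\le-c(x-\gamma)+CE_n+Cw_{n/2}\Big[n^{-1/2}+\overline{H_-}\big([x-z_{n/2},0)\big)\Big].\tag{14}$$

**Convergence.** The measure $\overline{H_-}$ is locally finite, so $\overline{H_-}([-\delta,0))\to0$ as $\delta\downarrow0$. Let $z$ be the limit of the bounded nonincreasing sequence $z_t$. There are sites with $g(n,x)>0$, $n\to\infty$ and $x\to z$. If $z>\gamma$, then (14) along these sites gives $0\le-c(z-\gamma)$, a contradiction.

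So $z\le\gamma$, and the bracket in (14) is $o(1)$ uniformly in $x\ge\gamma$. All properties used in this step are preserved by reversing the signs of $x$ and $g$ and exchanging $H_-$ with $H_+$. Hence, uniformly for $|x|\le M$,
$$\pm n^{3/2}g(n,x)\le-c|x-\gamma|+CE_n+o(1)\,w_{n/2}\qquad\text{when }\pm(x-\gamma)\ge0.\tag{15}$$

**Rate.** Applying (15) at misplaced sites gives, for large $t$,
$$w_t\le C\sup_{n\ge t}E_n+\tfrac14w_{t/2}.$$
By iteration, $E_n=O(n^{-r})$ implies $w_t=O(t^{-r})$ whenever $0<r\le1$. First take $r=1/2$, which suffices if $\epsilon=1/2$. If $\epsilon=1$, the definition of $E_n$ now gives $E_n=O(n^{-1}\log n)$. Hence $w_t=O(t^{-3/4})$, then $E_n=O(1/n)$, and finally $w_t=O(1/t)$.

In both cases the right side of (15) is at most $-c|x-\gamma|+Cn^{-\epsilon}$. The map $\chi$ preserves signs and does not increase absolute values, so (3) holds for large $n$ and $|x|\le M$. Monotonicity in $b$ extends it to all $x$. Increasing $C$ makes the claim vacuous for the remaining finitely many $n$. The formula for $y_j(n)$ follows from (3). ∎

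## C Proof of Theorem 2: Regret of EDP

We sum the losses in Lemma 1(5), each of which is at most one. We may assume that $T$ is large.

### C.1 The First Stage

Let $\delta=\frac14\min\{\rho-q_-,q_+-\rho\}$. Let $\mathcal E$ be the event that $|\hat s_t-(q_-+q_+)/2|\le\delta$ for all $t\ge\delta T$. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le2Te^{-2\delta^3T}$. On $\mathcal E$, these estimates lie in $[q_-+2\delta,q_+-2\delta]$. The ratio $b_\tau/\tau$ lies in the same interval deterministically when $\tau\ge(1-\delta)T$.

Suppose that $\mathcal E$ holds and $b_\tau<(q_-+\delta)\tau$ for some $\tau>L$. Let $\tau+k+1$ be the smallest remaining time above $\tau$ at which the ratio was at least $q_-+2\delta$. In the $k$ rounds strictly between these two times, EDP serves only contexts $i<j$. The number of such arrivals is therefore at least
$$b_{\tau+k+1}-1-b_\tau>(q_-+2\delta)k+\delta\tau-1.$$
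This is impossible for $k=0$. For a fixed $k\ge1$, Hoeffding's inequality bounds its probability by $\exp(-8\delta^2k-8\delta(\delta\tau-1))$. The sum over $k$ is at most $Ce^{-c\tau}$.

The event $b_\tau>(q_+-\delta)\tau$ is treated in the same way, since EDP then serves every context $i\le j$ in the intervening rounds.

If $b_\tau/\tau\in[q_-+\delta,q_+-\delta]$, then EDP serves contexts $i<j$ and skips contexts $i>j$. Whatever it does with context $j$, its loss is at most $|D_{\tau-1}(b_\tau)-u_j|$. This is at most $Ce^{-c\tau}$ by Lemma 1(2). The expected loss of the first stage is therefore at most
$$T\,\mathbb P(\mathcal E^c)+\sum_{\tau>L}Ce^{-c\tau}\le Ce^{-cL}.$$

### C.2 The Second Stage

If EDP and the oracle disagree on context $i$, then $u_i$ lies between the true and the empirical value of $D_n(b)$. By Lemma 1(4), the loss is at most $L\|\hat{\boldsymbol q}-\boldsymbol q\|_\infty$. The expected loss of this stage is thus $O(L^2/\sqrt T)$, which proves Part 1.

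For Part 2, let $r_n=(n\log(n+1))^{-2}$.

**Lemma 5.** *For almost every $\boldsymbol q$ there is $c>0$ such that, for all $i$ and $n\ge1$, we have $y_i(n;\boldsymbol q')=y_i(n;\boldsymbol q)$ whenever $\|\boldsymbol q'-\boldsymbol q\|_\infty\le cr_n$.*

*Proof.* By Lemma 1(4), the values of $y_i(n;\cdot)$ within distance $r$ of $\boldsymbol q$ lie between its values at $\boldsymbol q\pm r\mathbf 1$, provided $r<\min\{\pi_1,\pi_J\}$. Along each line in direction $\mathbf 1$, this function is monotone with values in $\{0,\dots,n\}$, so it has at most $n$ jumps. By Fubini's theorem, the set of $\boldsymbol q$ at which those two values differ has measure at most $Cnr$.

Since $\sum_nnr_n<\infty$, the Borel–Cantelli lemma gives the claim with $c=1$ for all large $n$. Letting $r\downarrow0$ shows that each fixed $y_i(n;\cdot)$ is locally constant almost everywhere. Reducing $c$ therefore covers the remaining $n$. ∎

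For such $\boldsymbol q$, EDP agrees with the oracle throughout the second stage unless $\|\hat{\boldsymbol q}-\boldsymbol q\|_\infty>cr_L$. By Hoeffding's inequality, its expected loss in that stage is at most
$$2JL\exp(-cTr_L^2)\le C\exp(-cT^{1/5}).$$
Adding the first stage proves Part 2. ∎

## D Proof of Theorem 3: Lower Bound

We may assume that $\eta<1/5$. Let $\zeta=\eta/2$ and $N=\lceil T^{1/5}\rceil$, and write $R(\boldsymbol\pi)$ for the algorithm's regret. For an integer $m$, let $\Pi^{(m)}$ consist of those $\boldsymbol\pi\in\Pi_j$ for which:

- every $\pi_i$, as well as $\rho-q_-$ and $q_+-\rho$, is at least $1/m$;
- $|\gamma_j|\le m$, and (3) holds with $\epsilon=1$, $C=m$ and $c=1/m$;
- for every $k\ge1$, any $k$ consecutive multiples of $\theta_j$ meet every closed arc of $\mathbb R/\mathbb Z$ of length $mk^{-1+\zeta}$.

These sets are measurable, since $\gamma_j=\limsup_n(y_j(n)-\theta_jn)$ for irrational $\theta_j$. By Theorem 1 and (2), they increase to a subset of $\Pi_j$ of full measure. It is therefore enough to work in one $\Pi^{(m)}$. All constants below are uniform on this set.

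Let $\boldsymbol v=(1,0,\dots,0,-1)$. Consider $\boldsymbol\pi,\boldsymbol\pi'\in\Pi^{(m)}$ with
$$\boldsymbol\pi'-\boldsymbol\pi=\pm d\,\boldsymbol v,\qquad N^{-2+2\zeta}\le d\le N^{-2+3\zeta}.\tag{16}$$
We show that, for large $T$,
$$R(\boldsymbol\pi)+R(\boldsymbol\pi')\ge\exp(-CN^{1+6\zeta}).\tag{17}$$
In doing so, we may assume that both regrets are at most one.

**Step 1: A state where the oracles disagree.** Let $\ell(n)=\theta_jn+\gamma_j$ and $\ell'(n)$ be the threshold lines of the two distributions. The derivative of $\theta_j$ along $\boldsymbol v$ is bounded below by a positive constant, so their slopes differ by at least $cd$. On one of the intervals $[N,2N]$ and $[3N,4N]$, the difference $\ell'-\ell$ therefore has constant sign and modulus at least $cN^{-1+2\zeta}$. Exchanging the distributions if necessary, assume it is positive.

Put $\omega=mN^{-1+\zeta}$. By the third property of $\Pi^{(m)}$, there are $n$ in that interval and an integer $b$ with $b-\ell(n)\in[\omega,2\omega]$. For large $T$, we also have $\ell'(n)-b\ge\omega$ and $1\le b\le n$.

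Since $\omega\ge m/n$, (3) applies to both distributions. In state $(n,b)$, skipping context $j$ loses at least $e^{-CN}$ under $\boldsymbol\pi$, and serving it loses at least $e^{-CN}$ under $\boldsymbol\pi'$.

**Step 2: The state remains reachable.** Let $\tau_0=10mN$, and define
$$W(b')=\tau_0\,\mathbb E_{\boldsymbol\pi}(u_X-u_j)^++b'u_j-V_{\tau_0}(b').$$
For every price $p\ge0$, we have $V_{\tau_0}(b')\le\tau_0\mathbb E_{\boldsymbol\pi}(u_X-p)^++b'p$. Taking $p=u_j,u_{j-1},u_{j+1}$ gives
$$W(b')\ge\max\{0,\ \alpha(q_-\tau_0-b'),\ \beta(b'-q_+\tau_0)\}.$$

Applying the price $u_j$ to the first $T-\tau_0$ rounds gives
$$U_\Gamma(T,B)\le T\,\mathbb E_{\boldsymbol\pi}(u_X-u_j)^++Bu_j-\mathbb E_{\boldsymbol\pi}W(b_{\tau_0}).$$
By (1) and $R(\boldsymbol\pi)\le1$, it follows that $\mathbb E_{\boldsymbol\pi}W(b_{\tau_0})\le C$. Both $q_-\tau_0$ and $(1-q_+)\tau_0$ are at least $10N$. So for large $T$, Markov's inequality shows that the event
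$$\mathcal G=\{5N\le b_{\tau_0}\le\tau_0-5N\}$$
has probability at least $3/4$ under $\boldsymbol\pi$.

**Step 3: Change of measure.** Let $P$ and $P'$ be the two laws of the history of the first $T-\tau_0$ rounds, including the algorithm's randomness. Only the context law differs, so
$$\kappa:=\mathrm{KL}(P,P')\le2mTd^2\le CN^{1+6\zeta}.$$
The positive part of $\log(dP/dP')$ has $P$-mean at most $\kappa+1$. It therefore exceeds $4(\kappa+1)$ with probability at most $1/4$. Hence
$$\int_{\mathcal G}\min\{dP,dP'\}\ge\tfrac12e^{-4(\kappa+1)}.\tag{18}$$

Given a history in $\mathcal G$, consider the following continuation: $b_{\tau_0}-b$ arrivals of context $1$, then $(\tau_0-b_{\tau_0})-(n+1-b)$ arrivals of context $J$, and then context $j$. Both counts are nonnegative. This continuation has probability at least $m^{-\tau_0}$ under either distribution. Conditional on it and on the history, the algorithm's actions have the same law under both.

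Suppose the algorithm skips one of these arrivals of context $1$, or serves one of context $J$. Its first such decision occurs in a state $(n',b')$ with $1\le b'\le n'\le\tau_0$. By Lemma 1(3), it loses at least $e^{-CN}$ under both distributions.

Otherwise, the algorithm meets context $j$ in state $(n,b)$. By Step 1, either decision loses at least $e^{-CN}$ under one of the distributions.

Thus the two conditional expected losses sum to at least $m^{-\tau_0}e^{-CN}$. Integrating and using (18) proves (17).

**Step 4: Measure of the exceptional set.** Let $\mathcal S_T$ be the set of $\boldsymbol\pi\in\Pi^{(m)}$ with $R(\boldsymbol\pi)\le\exp(-T^{1/5+\eta})$. Since $(1+6\zeta)/5<1/5+\eta$, (17) shows that for large $T$ no two points of $\mathcal S_T$ satisfy (16).

On any line in direction $\boldsymbol v$, each segment of parameter length $N^{-2+3\zeta}$ therefore meets $\mathcal S_T$ in a set of diameter at most $N^{-2+2\zeta}$. By Fubini's theorem, $\mathcal S_T$ has measure $O(N^{-\zeta})$. Letting $T\to\infty$ and then $m\to\infty$ proves the first assertion. The second follows from Fatou's lemma. ∎
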